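# On the Price of Sparse and Low-Rank Updates: Tight Bounds for Quadratics with Dense Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-sparse optimizers compute the whole gradient and then change only $k$ of the $d$ parameters. We study how fast any optimizer with this restriction can be, allowing randomness, unlimited memory, and real-valued updates. On quadratics with condition number $\kappa$, for $d$ and $\kappa$ above an absolute constant, the optimal number of steps to reach relative accuracy $\varepsilon\le1/2$ is
$$\Theta\Big(\min\Big\{d,\ \frac dk\sqrt\kappa\,\log\frac1\varepsilon\Big\}\Big).$$
The same formula holds for rank-$r$ updates of a square matrix, with $\sqrt d/r$ in place of $d/k$. Sparse sign updates with varying step sizes attain it when $\sqrt\kappa\log(1/\varepsilon)\le k\le d/\log d$. Two further bounds hold for every $k$ in sufficiently high dimension. General smooth strongly convex objectives require $\Omega((d/k)\kappa^{1/3})$ steps. On nonconvex objectives, the $\ell_1$-stationarity guarantee of DynSignSparseSGD, with exact gradients, one block, and uniform curvature, is optimal up to a constant.

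## 1 Introduction

Mrabah et al. (2026) adapt vision-language models with DynSignSparseSGD, which moves the $k$ coordinates with the largest gradient magnitudes by a fixed amount $\lambda$. Consider exact gradients, one parameter block, and an $L$-smooth objective $F$ with initial gap at most $\Delta$. Their Appendix F.6 then gives
$$\frac1T\sum_{t<T}\|\nabla F(\Theta_t)\|_1\le\frac dk\Big(\frac{\Delta}{\lambda T}+\frac{\lambda Lk}{2}\Big).\tag{1}$$
With the best $\lambda$, this bound asks for $d/k$ times as many steps as its dense counterpart. The factor enters their proof through a comparison of two norms.

It is not clear that this cost is necessary. The optimizer still runs dense backpropagation, so it receives $d/k$ full gradients in the time it takes to change every parameter once. A better method could store these gradients, estimate curvature, and plan its masks. This leads to our question: does the cost of sparsity multiply the cost of optimization, or can the two be paid in parallel?

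We show that the costs multiply. The usual chain functions do not show this, because one well-chosen coordinate can advance a chain. We use a random least-squares problem instead. At any time, the part of the problem that the optimizer has not learned is again a Gaussian matrix. This matrix is badly conditioned, yet its curvature is large along all sparse directions simultaneously. Changing a small constant fraction of the parameters therefore removes only an $O(1/\sqrt\kappa)$ fraction of the remaining gap.

**Contributions.** **(1)** We determine the complexity of sparse and of low-rank updates on quadratics, up to absolute constants, for every density and all $d,\kappa$ above a constant. The proof also bounds the number of mask refreshes for optimizers that evaluate fewer than $d/2$ gradients. **(2)** We match the bound with sparse sign updates when $\sqrt\kappa\log(1/\varepsilon)\le k\le d/\log d$. **(3)** In high dimension, we prove lower bounds for nonquadratic objectives that remain superlinear in $d$ at $k=1$. One of them shows that no $k$-sparse optimizer improves on (1) by more than a constant.

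## 2 Related Work

**Lower bounds for dense updates.** The bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ is classical for deterministic algorithms (Nemirovski and Yudin 1983). For randomized algorithms on quadratics, Braverman et al. (2020) showed that a Wishart matrix retains a hidden Wishart block after adaptive queries. Dereziński, Epperly, and Meyer (2026) proved the full $\sqrt\kappa\log(1/\varepsilon)$ bound with an explicit constant. Shamir (2026) gave a short proof in dimension quadratic in the number of queries. These bounds do not depend on the density of the updates. We borrow the hidden-block idea and combine it with the small-ball method (Koltchinskii and Mendelson 2015). This gives the additional factor $d/k$, in dimension linear in the number of steps.

**Coordinate methods.** Lee and Sidford (2013) prove a lower bound for span methods that see random partial derivatives. Arjevani and Shamir (2016) treat oblivious methods, whose coefficients do not adapt to the objective. Stich, Raj, and Jaggi (2017) give an example on which steepest coordinate descent makes no more progress per step, up to a constant, than uniform selection. Each of these results restricts the information or the update formula. Our optimizers see the dense gradient and may choose supports and values arbitrarily.

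**Sign updates and hard functions.** Tao, Yu, and Zhang (2026) study $\ell_1$-stationarity lower bounds for dense updates. Our upper bound combines stochastic rounding (Alistarh et al. 2017) with accelerated compressed descent (Li et al. 2020). The nonquadratic convex example uses the chain of Nemirovski (1994), a wall in the spirit of Bubeck et al. (2019), and smoothing as in Guzmán and Nemirovski (2015). Its scaling is that of the ball-oracle bound of Carmon et al. (2020b). The nonconvex example builds on zero-chains (Carmon et al. 2020a; Arjevani et al. 2023). In both examples, the new feature is that each link of the chain costs $\Omega(d)$ coordinate changes.

## 3 Proposed Lower-Bound Framework

**Setup and notation.** An *optimizer* is a measurable randomized algorithm that starts at $\Theta_0=0\in\mathbb R^d$. At time $t$ it receives $F(\Theta_t)$ and $\nabla F(\Theta_t)$, chooses an update $u_{t+1}$, and moves to $\Theta_{t+1}=\Theta_t+u_{t+1}$. After at most $T$ steps it outputs an arbitrary point $\widehat\Theta$. We consider three restrictions, each with an *inverse density* $q\ge1$.

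- A *$k$-sparse* optimizer has $\|u_t\|_0\le k$. Here $q=d/k$.
- A *sign-sparse* optimizer is $k$-sparse and has $u_t\in\lambda_t\{-1,0,1\}^d$ for scalars $\lambda_t$ of its choice.
- A *rank-$r$* optimizer views $\Theta$ as a $\sqrt d\times\sqrt d$ matrix and has $\operatorname{rank}u_t\le r$. Here $q=\sqrt d/r$.

Let $F_\star=\inf F$. An optimizer *solves* a class to accuracy $\varepsilon$ if, for every $F$ in the class,
$$F(\widehat\Theta)-F_\star\le\varepsilon\,(F(0)-F_\star)$$
with probability at least $1/2$. The class $\mathcal Q(d,\kappa)$ consists of the quadratics $\frac12\Theta^\top A\Theta-\langle b,\Theta\rangle$ with $I\preceq A\preceq\kappa I$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Step I: grouping updates into rounds.** Fix constants $c_0,c_1\in(0,1)$ with
$$2c_0+2c_0\log(32e/c_0)\le1/6400,\qquad c_1\log(e/c_1)\le c_0.$$
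Call a set $\Sigma\subseteq\mathbb R^d$ *thin* if it is a union of at most $e^{c_0d}$ images of polynomial maps $\mathbb R^{\lfloor c_0d\rfloor}\to\mathbb R^d$ of degree at most two.

A *round* is a block of consecutive steps. At its start, the optimizer names a thin set $\Sigma$, using everything it has seen. The linear span of the updates in the round must lie in $\Sigma$. The optimizer decides when the round ends.

For example, the vectors with at most $c_1d$ nonzero entries form a thin set. Any block of steps that touches at most $c_1d$ coordinates is therefore a round, even if those coordinates are chosen adaptively.

**Step II: bounding the progress of a round.** We track the smallest gap attained on the span of all past updates. The optimizer could reach the corresponding point by an unrestricted move, so this quantity also accounts for any progress stored in its memory. Appendix A shows that one round reduces it by a typical fraction $O(\kappa^{-1/2}+d^{-1})$, as long as at most $d/2$ steps have been taken.

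**Optimizer state and scope.** The lower bounds allow any optimizer state. They apply to per-tensor budgets $k_r$ with $k=\sum_rk_r$. On a quadratic, the gradient is known on the whole span of past updates. The quadratic bounds therefore also cover accelerated coordinate methods, which evaluate gradients at dense combinations of earlier sparse directions.

## 4 Results and Discussion

**Main comparison.** Table 1 collects the results. The first row also describes the whole class of $1$-strongly convex, $\kappa$-smooth functions whenever $q\sqrt\kappa\log(1/\varepsilon)\le d$. In that regime, spreading each step of accelerated gradient descent over $\lceil q\rceil$ updates is optimal, although it discards all the intermediate gradients.

| Objective | Updates | Steps | Conditions | Result |
|---|---|---|---|---|
| Quadratic | $k$-sparse or rank $r$ | $\Theta(\min\{d,q\sqrt\kappa\log\frac1\varepsilon\})$ | $d,\kappa\ge C$, $\varepsilon\le\frac12$ | Corollary 1 |
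| Quadratic | sign-sparse | $O((q+\log d)\sqrt\kappa\log\frac1\varepsilon)$ | $\varepsilon\le\frac12$ | Theorem 2 |
| Smooth, strongly convex | $k$-sparse | $\Omega(q\kappa^{1/3})$ | $\kappa\ge C$, $d\ge\kappa^2$, $\varepsilon=\frac13$ | Theorem 3 |
| Smooth, nonconvex | $k$-sparse | $\Theta(qK)$ | $K\ge C$, $d\ge K^3$ | Theorem 4 |

*Table 1: Step complexity with exact dense gradients. In the last row the target is a gradient of $\ell_1$ norm at most $\varepsilon$, and $K=\Delta Ld/\varepsilon^2$.*

**Static versus dynamic support.** One might hope to refresh the mask rarely and optimize thoroughly between refreshes. Corollary 2 rules this out for masks of at most a small constant density, $C\le\kappa\le d^2$, and fewer than $d/2$ gradient evaluations. The number of masks must itself be $\Omega(q\sqrt\kappa\log(1/\varepsilon))$.

**Effect of signs.** In the range $\sqrt\kappa\log(1/\varepsilon)\le k\le d/\log d$, the first two rows of Table 1 agree. Forcing all changed coordinates to move by a common magnitude then costs only a constant on quadratics. Our algorithm uses momentum and varying step sizes, so it is not state-free. In the nonconvex regime of the last row, the state-free rule is already optimal.

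**Limitations.** These are worst-case bounds with unoptimized constants, and they say nothing about test accuracy. The cap at $d$ steps is real for quadratics, since $d$ single-coordinate moves reveal the Hessian. Theorem 3 shows that this shortcut fails for general convex objectives. It does not match the known upper bound. For $k=1$, constant accuracy, and $d\ge\kappa^2$, the optimal number of steps remains open between orders $d\kappa^{1/3}$ and $d\sqrt\kappa$.

**Conclusion.** On quadratics, dense gradients do not compensate for sparse or low-rank updates until their number is proportional to the dimension. On high-dimensional nonconvex objectives, the inverse density in (1) is a cost that every sparse optimizer pays.

# Supplementary Material

The proofs use Hoeffding's inequality and the following standard facts.

- **(F1)** Any $n$ real polynomials of degree at most $D$ in $p\le n$ variables realize at most $(8eDn/p)^p$ sign vectors in $\{-1,0,1\}^n$ (Warren 1968; Alon 1995).
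- **(F2)** Suppose a class of sets picks out at most $S$ subsets of any $n$ points. For $n$ i.i.d. samples, all empirical frequencies are within $\eta$ of their probabilities, except with probability $8Se^{-n\eta^2/32}$ (Devroye, Györfi, and Lugosi 1996, Theorem 12.5).
- **(F3)** A standard Gaussian $(d+m)\times d$ matrix $G$ with $d,m\ge2$ satisfies $\mathbb E\|G\|\le2\sqrt{d+m}$ and $\mathbb E[1/s_{\min}(G)]\le e\sqrt{d+m}/m$ (Halko, Martinsson, and Tropp 2011, Propositions 10.1 and 10.2).
- **(F4)** A standard Gaussian $n\times N$ matrix with $n\ge N$ has all singular values within $\sqrt N+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001).
- **(F5)** A uniform unit vector $v\in\mathbb R^n$ satisfies $\Pr(|\langle v,x\rangle|>\tau\|x\|)\le2e^{-n\tau^2/2}$ for each fixed $x$.

## A Lower Bound for Quadratics

### A.1 The unexplored part of the problem

Let $G$ be a standard Gaussian $n\times d$ matrix, where $n=d+m$ and $2\le m\le d$. The hard objective is
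$$F(\Theta)=\tfrac12\|G\Theta\|^2-\langle e_1,\Theta\rangle .$$
Fix the optimizer's random seed. Let $V_t=\operatorname{span}(u_1,\dots,u_t)$. Let $P_t$ and $Q_t$ be the orthogonal projections onto $V_t^\perp$ and $(GV_t)^\perp$, and put $G_t=Q_tGP_t$.

Let $\mathcal F_t$ be generated by $Gu_s$ and $G^\top Gu_s$ for $s\le t$. It determines all answers up to time $t$, and hence the update $u_{t+1}$. The first lemma is a rectangular version of the observation of Braverman et al. (2020).

**Lemma 1 (Hidden Gaussian block).** *For every bounded stopping time $\tau$, conditionally on $\mathcal F_\tau$, the map $G_\tau:V_\tau^\perp\to(GV_\tau)^\perp$ is standard Gaussian.*

*Proof.* By splitting over the events $\{\tau=t\}$, it suffices to treat fixed times. The claim holds at $t=0$. Assume it at time $t$.

The matrix $G-G_t=G(I-P_t)+(I-Q_t)GP_t$ is $\mathcal F_t$-measurable, and its range lies in $GV_t$. If $u_{t+1}\in V_t$, nothing new is revealed. Otherwise let $v$ be the unit vector along $P_tu_{t+1}$. Given $\mathcal F_t$, the new observations are equivalent to $y=G_tv$ and $G_t^\top y$. Almost surely $y\ne0$.

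The restriction of $G_t$ to $v^\perp$ is independent of $y$. Given $y$, its component along $y$ is independent of its component orthogonal to $y$. The first component is what $G_t^\top y$ reveals. The second is $G_{t+1}$, which is therefore standard Gaussian. ∎

### A.2 Curvature on thin sets

The projection $P_t$ may shrink some sparse vectors much more than others. We therefore need a curvature bound that survives an arbitrary linear map.

**Lemma 2 (Uniform restricted curvature).** *Let $d\ge1/c_0$, let $\Sigma\subseteq\mathbb R^d$ be thin, and let $P:\mathbb R^d\to\mathbb R^{d'}$ be linear. Let $H$ be a standard Gaussian $n'\times d'$ matrix with $d/2\le n'\le2d$. With probability at least $1-8e^{-c_0d}$,*
$$\|HPu\|^2\ge\frac d{40}\|Pu\|^2\qquad\text{for all }u\in\Sigma .$$

*Proof.* Consider the sets $\{a:\langle a,Pu\rangle>z\}$ with $u\in\Sigma$ and $z\in\mathbb R$. On each polynomial image forming $\Sigma$, membership of a fixed point $a$ is decided by a polynomial of degree at most two in $p=\lfloor c_0d\rfloor+1$ variables. Here $c_0d<p\le2c_0d$. By (F1), these sets pick out at most
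$$e^{c_0d}(16en'/p)^p\le\exp\big(c_0d+2c_0d\log(32e/c_0)\big)$$
subsets of any $n'$ points.

Apply (F2) to the rows of $H$ with $\eta=0.1$. By the choice of $c_0$, the failure probability is at most $8e^{-c_0d}$. If $Pu\neq0$, a Gaussian row $a$ satisfies $\langle a,Pu\rangle>\|Pu\|/2$ with probability greater than $0.3$. At least $n'/5$ rows therefore do so, which gives $\|HPu\|^2\ge n'\|Pu\|^2/20$. ∎

### A.3 Progress per round

Define $E_t=\min_{V_t}F-F_\star$. Then $E_0=F(0)-F_\star$, and every iterate up to time $t$ has gap at least $E_t$.

**Lemma 3 (One-round progress).** *Let $d\ge1/c_0$, and suppose a round starts at time $\tau\le d/2$ and ends at time $\tau'$. There is a random variable $Z$ that, given $\mathcal F_\tau$, is either zero or $\chi^2_{m+1}$, such that*
$$E_{\tau'}\ge(1-40Z/d)\,E_\tau$$
*with probability at least $1-8e^{-c_0d}$.*

*Proof.* Condition on $\mathcal F_\tau$. This fixes the round's thin set $\Sigma$, the minimizer $x$ of $F$ on $V_\tau$, and the residual $h=-\nabla F(x)\in V_\tau^\perp$. If $h=0$, take $Z=0$, since both gaps vanish.

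We have $F(x+w)=F(x)-\langle h,w\rangle+\frac12\|Gw\|^2$ for all $w$. Minimizing over $w\in u+V_\tau$ gives
$$\min_{u+V_\tau}F=F(x)-\langle h,P_\tau u\rangle+\tfrac12\|G_\tau P_\tau u\|^2 .\tag{2}$$
Regard $G_\tau$ as an $n'\times d'$ matrix, where $d'=d-\dim V_\tau$ and $n'=d'+m$. Minimizing (2) over all $u$ gives
$$E_\tau=\tfrac12h^\top(G_\tau^\top G_\tau)^{-1}h=\frac{\|h\|^2}{2Z}.$$
By the Schur complement formula, $Z$ is the squared distance from $G_\tau h/\|h\|$ to the image of $h^\perp\cap V_\tau^\perp$. By Lemma 1, it is chi-squared with $n'-(d'-1)=m+1$ degrees of freedom.

Now apply Lemma 2 to $G_\tau$ and $P_\tau$. On the resulting event, every $u\in\Sigma$ lowers (2) below $F(x)$ by at most
$$\|h\|\,\|P_\tau u\|-\frac d{80}\|P_\tau u\|^2\le\frac{20\|h\|^2}d=\frac{40Z}d\,E_\tau .$$
The claim follows because $V_{\tau'}\subseteq V_\tau+\Sigma$. ∎

**Theorem 1 (Lower bound in rounds).** *There is an absolute constant $C$ such that the following holds for $d,\kappa\ge C$. Suppose an optimizer takes at most $d/2$ steps, arranged in at most $J$ rounds. Then for some $F\in\mathcal Q(d,\kappa)$, with probability at least $2/3$,*
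$$\min_tF(\Theta_t)-F_\star\ \ge\ \exp\Big(-CJ\Big(\frac1{\sqrt\kappa}+\frac1d\Big)\Big)\,(F(0)-F_\star).$$

*Proof.* Take $m=\max\{2,\lceil1600e\,d/\sqrt\kappa\rceil\}$. For large $C$ we have $m+1\le d/300$.

By (F3) and Markov's inequality, with probability at least $0.9$,
$$\|G\|\le40\sqrt n,\qquad s_{\min}(G)^2\ge\mu:=\frac{m^2}{400e^2n}.$$
On this event $F/\mu\in\mathcal Q(d,\kappa)$. Run the optimizer on $F/\mu$, stopping it if it would violate its constraints on an input outside the class. The deterministic factor $\mu$ changes neither the information nor the relative gap.

We may assume $J\le d/2$. Let $Z_j$ be the variable of Lemma 3 for round $j$, with $Z_j=0$ if that round does not occur. Then
$$\Pr(Z_j>d/80)\le e^{-d/320}\,\mathbb Ee^{Z_j/4}\le2^{(m+1)/2}e^{-d/320}\le e^{-d/640}.$$
For large $d$, a union bound shows that, with probability at least $0.9$, every round satisfies Lemma 3 and has $40Z_j/d\le1/2$. Markov's inequality gives $\sum_jZ_j\le10J(m+1)$ with probability at least $0.9$. No independence between rounds is needed.

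Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the final gap is at least
$$E_0\exp\big(-800J(m+1)/d\big)$$
on these events. All three events hold together with probability at least $0.7$. Averaging over $G$ gives a fixed member of $\mathcal Q(d,\kappa)$ with the stated property. ∎

### A.4 Sparse steps, low-rank steps, and mask refreshes

**Corollary 1 (Exact order of the step complexity).** *Let $d,\kappa\ge C$ and $0<\varepsilon\le1/2$. The least number of steps with which a $k$-sparse or a rank-$r$ optimizer solves $\mathcal Q(d,\kappa)$ to accuracy $\varepsilon$ is*
$$\Theta\big(\min\{d,\ q\sqrt\kappa\log(1/\varepsilon)\}\big).$$

*Proof.* Let $w=\max\{1,\lfloor c_1q/2\rfloor\}$, so that $w\ge c_1q/4$. Any $w$ consecutive steps form a round:

- If $w=1$, the optimizer names the line through its next update.
- If $w>1$ and the steps are sparse, their span consists of vectors with at most $c_1d$ nonzero entries. These vectors form a union of at most $(e/c_1)^{c_1d}\le e^{c_0d}$ subspaces of dimension $\lfloor c_1d\rfloor$.
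- If $w>1$ and the steps have rank at most $r$, their span lies in the image of $(X,Y)\mapsto XY^\top$ with $X,Y\in\mathbb R^{\sqrt d\times wr}$. This map has $2wr\sqrt d\le c_0d$ variables.

Count the move to the output as one further step and round. Either $T+1>d/2$, or Theorem 1 gives
$$T/w+2\ge c\min\{\sqrt\kappa,d\}\log(1/\varepsilon).$$
The right side is at least $4$ when $d$ and $\kappa$ are large. The lower bound follows.

For the upper bound, every displacement is a sum of $\lceil q\rceil$ permitted updates. Simulating accelerated gradient descent therefore takes $O(q\sqrt\kappa\log(1/\varepsilon))$ steps. This works for every $1$-strongly convex, $\kappa$-smooth function. Alternatively, the updates $e_1,\dots,e_d$ reveal $A$, and $\lceil q\rceil\le d$ more steps reach the minimizer. ∎

**Corollary 2 (Mask refreshes).** *Let $d\ge C$, $C\le\kappa\le d^2$, $k\le c_1d/2$, and $0<\varepsilon\le1/2$. Suppose an optimizer successively chooses masks of size $k$ and takes any number of steps supported on each mask, with at most $d/2-1$ steps in total. If it solves $\mathcal Q(d,\kappa)$ to accuracy $\varepsilon$, it needs $\Omega(q\sqrt\kappa\log(1/\varepsilon))$ masks.*

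*Proof.* The steps taken under $\lfloor c_1q/2\rfloor\ge1$ consecutive masks form a round. Repeat the preceding argument with masks in place of steps. ∎

## B A Matching Sign-Sparse Optimizer

**Lemma 4 (Writing an integer vector).** *Let $h>0$, $M\ge2$, and $v\in\mathbb Z^d$ with $\|v\|\le M\sqrt d$. The displacement $hv$ takes $O(q\log M+\log d)$ sign-sparse steps.*

*Proof.* Expand each $|v_i|$ in binary to write $v=\sum_j2^js^{(j)}$ with $s^{(j)}\in\{-1,0,1\}^d$. There are at most $1+\log_2(M\sqrt d)$ terms. Since $\|v\|_1\le Md$, we have $\|s^{(j)}\|_0\le\min\{d,Md/2^j\}$. Term $j$ takes $\lceil\|s^{(j)}\|_0/k\rceil$ steps of size $h2^j$. Summing gives the claim. ∎

**Theorem 2 (Acceleration with sparse signs).** *For $1\le k\le d$, $\kappa\ge1$, and $0<\varepsilon\le1/2$, a sign-sparse optimizer solves $\mathcal Q(d,\kappa)$ to accuracy $\varepsilon$ in $O((q+\log d)\sqrt\kappa\log(1/\varepsilon))$ steps. Its output is its last iterate.*

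*Proof.* Given $g\ne0$, obtain $\hat g$ by rounding each coordinate without bias to an adjacent multiple of $\|g\|/\sqrt d$. Set $\hat g=0$ when $g=0$. Then $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2\le2\|g\|^2$. By Lemma 4 with $M=2$, the optimizer can move from $0$ to $\hat g$ and back in $O(q+\log d)$ steps. This reveals $A\hat g$.

Let $a=1/(2\sqrt\kappa)$. Starting from $y=z=0$, the optimizer runs the following iteration in memory:
$$x=\frac{y+az}{1+a},\qquad g=\nabla F(x),\qquad y^+=x-\frac{\hat g}{2\kappa},\qquad z^+=(1-a)z+ax-a\hat g .$$
The point $x$ is a known linear combination of earlier rounded vectors. Hence $g=Ax-b$ is known exactly.

Let $x^\star$ be the minimizer and $\Phi=F(y)-F_\star+\frac12\|z-x^\star\|^2$. Expectations below are over the current rounding. Smoothness gives
$$\mathbb EF(y^+)\le F(x)-\frac{\|g\|^2}{4\kappa}.$$
Using $a(z-x)=x-y$, and then convexity and strong convexity,
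$$\begin{aligned}\tfrac12\mathbb E\|z^+-x^\star\|^2&\le\tfrac{1-a}2\|z-x^\star\|^2+\tfrac a2\|x-x^\star\|^2-a\langle g,x-x^\star\rangle-(1-a)\langle g,x-y\rangle+\tfrac{\|g\|^2}{4\kappa}\\&\le\tfrac{1-a}2\|z-x^\star\|^2-a(F(x)-F_\star)+(1-a)(F(y)-F(x))+\tfrac{\|g\|^2}{4\kappa}.\end{aligned}$$
Adding the two bounds gives $\mathbb E\Phi^+\le(1-a)\Phi$.

Initially $\Phi\le2E_0$, where $E_0=F(0)-F_\star$. After $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, Markov's inequality gives $F(y)-F_\star\le\varepsilon E_0/4$ with probability at least $3/4$. On this event, strong convexity gives $\|y\|^2\le8E_0$.

Finally, round $y$ to the nearest point $\hat y$ of the grid with spacing $\|y\|\sqrt{\varepsilon/(4\kappa d)}$, taking $\hat y=0$ if $y=0$. On the same event,
$$F(\hat y)-F_\star\le2(F(y)-F_\star)+\kappa\|\hat y-y\|^2\le\frac{\varepsilon E_0}2+\frac{\varepsilon\|y\|^2}{16}\le\varepsilon E_0 .$$
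By Lemma 4 with $M=3\sqrt{\kappa/\varepsilon}$, moving to $\hat y$ takes $O(q\log(\kappa/\varepsilon)+\log d)$ steps. This is within the stated budget. ∎

## C Nonquadratic Convex Objectives

**Theorem 3 (A convex lower bound for every sparsity).** *Let $\kappa\ge C$, $d\ge\kappa^2$, and $1\le k\le d$. A $k$-sparse optimizer that solves the class of $1$-strongly convex, $\kappa$-smooth functions to accuracy $1/3$ needs $\Omega(q\kappa^{1/3})$ steps.*

*Proof.* **Construction.** Let $N=\lfloor((\kappa-1)/3872)^{1/3}\rfloor$, $a=1/(22N)$, and $\tau=1/(44N^2)$. Draw a uniformly random orthonormal family $v_1,\dots,v_N$, and let $V_t=\operatorname{span}(v_1,\dots,v_t)$. Define
$$\begin{aligned}W_t(p)&=\max\{\langle g,p\rangle:\ \|g\|\le1,\ |\langle g,v_s\rangle|\le\tau\text{ for }s\le t\},\\f_t(p)&=\max\Big\{-2,\ W_t(p)-3,\ \max_{s\le t}a\big(\langle v_s,p\rangle-22s\big)\Big\},\\M_t(x)&=\min_p\big\{f_t(p)+\tfrac12\|x-p\|^2\big\}.\end{aligned}$$
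Each $f_t$ is convex and $1$-Lipschitz. Thus $M_t$ is convex and $1$-smooth, and its minimizing point $p$ satisfies $\nabla M_t(x)=x-p\in\partial f_t(p)$ and $\|x-p\|\le1$. Also $W_t(p)\ge\operatorname{dist}(p,V_t)$.

Set $F(x)=M_N(x)+\frac\mu2\|x\|^2$ with $\mu=1/(3872N^3)$. Then $F/\mu$ lies in the required class. At $\bar x=-44N\sum_sv_s$ we have $W_N(\bar x)\le1$, so $f_N(\bar x)=-2$ and $F(\bar x)\le-7/4$. Moreover, $F(0)\le0$ and $F_\star\ge-2$. Any point with $M_N\ge-1$ therefore has relative gap at least $3/8$.

**A simulated oracle.** Suppose $T<c_1q(N-3)$, and treat the output as a last query. The simulator keeps a stage $t$, initially $1$, and knows only $v_1,\dots,v_t$. A query $x$ *triggers* if $t<N$ and
$$\operatorname{dist}(x,V_t)\le5,\qquad\langle v_t,x\rangle\le-11 .$$
A trigger increases $t$ by one. The simulator then answers with $M_t$ in place of $M_N$.

Let $p$ be the minimizing point for $M_t(x)$. Express $x-p$ as a convex combination of subgradients of the active terms of $f_t$. Let $g$ be the maximizer for $W_t(p)$ used in this expression, or any maximizer if that term is unused. These choices depend only on known vectors.

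Consider the event that the following inequalities hold at every query:

1. If the query triggers and reveals $v_t$, then $|\langle v_t,x\rangle|\le5\tau$.
2. For all unrevealed $v_s$, we have $|\langle v_s,p\rangle|\le\tau\operatorname{dist}(p,V_t)$ and $|\langle v_s,g\rangle|\le\tau$.

Given the past, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. By (F5), each inequality fails with probability at most $2e^{-(d-N)\tau^2/2}$. There are $O(dN^2)$ inequalities and $N\le d^{1/6}$. The event therefore has probability at least $0.9$.

**The simulation is exact on this event.** Let $t<N$ be the stage at which $x$ is answered. By item 1, $x$ does not satisfy the trigger condition for this stage. Put $\delta=\operatorname{dist}(p,V_t)$. By item 2, each unrevealed affine term at $p$ is at most $a(\tau\delta-22(t+1))$.

- If $\operatorname{dist}(x,V_t)>5$, then $\delta>4$ and $f_t(p)\ge\delta-3>\delta/4$.
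- Otherwise $\delta\le6$ and $\langle v_t,p\rangle>-12$, so $f_t(p)\ge a(-12-22t)$.

In both cases $f_t(p)\ge-1$, and $f_t(p)$ exceeds every unrevealed affine term.

By item 2, $g$ is also feasible for $W_N$. Since $W_N\le W_t$, we get $W_N(p)=W_t(p)$ and $g\in\partial W_N(p)$. Hence $f_N(p)=f_t(p)$ and $x-p\in\partial f_N(p)$. The simulated value and gradient are therefore correct, and $M_N(x)\ge-1$.

**Triggers are far apart.** Realize $V_N$ as the range of a standard Gaussian $d\times N$ matrix $B$, and let $\Pi$ project onto $V_N$. By (F4) and a union bound over at most $e^{c_0d}$ row sets, with probability at least $0.9$, we have $s_{\min}(B)\ge\sqrt d/2$ and every submatrix with $\lfloor c_1d\rfloor$ rows has norm at most $\sqrt d/4$. Then
$$\|\Pi u\|\le\frac{\|B^\top u\|}{s_{\min}(B)}\le\frac{\|u\|}2\qquad\text{whenever }\|u\|_0\le c_1d .$$

Let $u$ be the difference of two consecutive triggering queries. Both are within distance $5$ of $V_N$, so $\|(I-\Pi)u\|\le10$. Item 1 gives $\|\Pi u\|\ge11-5\tau\ge10$. Thus $\|\Pi u\|\ge\|u\|/\sqrt2$, which forces $\|u\|_0>c_1d$.

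Consecutive triggering iterates are therefore more than $c_1q$ steps apart. At most $N-3$ iterates trigger, and the output adds at most one trigger. The stage stays below $N$, so the optimizer fails with probability at least $0.8$. Averaging gives a fixed hard function. ∎

## D Nonconvex Objectives

The next construction uses half of the parameters as a switch. Odd links of a hidden chain can advance only when the switch is low, and even links only when it is high. Reversing the switch requires changing a constant fraction of its coordinates.

### D.1 A chain controlled by a switch

Fix smooth functions with bounded first and second derivatives as follows.

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,3]$, and equals $1$ on $[4,\infty)$.
- $\gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\ell$ is bounded, nonnegative, and nondecreasing, with $\ell'=1$ on $[-2,2]$.
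- $U(0)=0$ and $-1\le U'\le0$, with $U'=-1$ on $(-\infty,-2]\cup[2,5]$ and $U'=0$ on $[-1,1]\cup[6,\infty)$.

For $y\in\mathbb R^N$ and $|z|\le2$, let $\sigma_t=(-1)^t$ and $\pi_t=(1-\Gamma(y_t))\prod_{s<t}\Gamma(y_s)$. Define
$$D(y,z)=\sum_{t=1}^N\pi_t\,\big[\sigma_tz+\gamma(\sigma_tz)\ell(y_t)\big],\qquad H(y,z)=M\sum_{t=1}^NU(y_t)-D(y,z).$$
We write $\partial_t$ for the derivative in $y_t$.

**Lemma 5 (Chain properties).** *For a sufficiently large absolute constant $M$:*

1. *$\|\nabla^2H\|\le C$, $|\partial_zH|\le C$, and $H(0,0)-\inf H\le CN$.*
2. *$-2M\le\partial_tH\le0$, and $\partial_tH=0$ when $y_t\ge6$.*
3. *If $y_N<2$, then either $\|\nabla_yH\|_\infty\ge1$, or some $\sigma\in\{\pm1\}$ satisfies $\sigma\partial_zH\le-1$ and $\sigma z<1/2$.*
4. *On the region where $\sigma_{t+1}z<1/4$ and $|y_s|<1$ for all $s>t$, the function $H$ does not depend on $y_{t+1},\dots,y_N$.*

*Proof.* Write $b_t=\Gamma(y_t)$ and $e_t=1-b_t$. Since $1-\Gamma$ is nonnegative with bounded second derivative, $\Gamma'(y_t)^2\le Ce_t$. Also $\sum_t\pi_t\le1$.

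Let $P_s=\prod_{j<s}b_j$ and $P_{s,t}=\prod_{j<t,\,j\ne s}b_j$ for $s<t$. Telescoping gives
$$\sum_j\Big|\frac{\partial\pi_j}{\partial b_s}\Big|\le2P_s,\qquad\sum_j\Big|\frac{\partial^2\pi_j}{\partial b_s\partial b_t}\Big|\le2P_{s,t}.$$
The brackets in $D$ have bounded derivatives of orders zero, one, and two. Hence $D$, each first partial derivative, and each diagonal Hessian entry are bounded by an absolute constant. The other entries satisfy
$$(\partial_z\partial_sD)^2\le Ce_sP_s,\qquad(\partial_s\partial_tD)^2\le Ce_se_tP_{s,t}.$$

For independent bits with means $b_j$, the quantity $e_sP_s$ is the probability that the first zero is at $s$. Likewise, $e_se_tP_{s,t}$ is the probability that the first two zeros are at $s$ and $t$. Each family sums to at most one, so $\|\nabla^2D\|\le C$. Choose $M\ge1+\sup|\partial_tD|$. Item 1 follows because $U\ge-5$.

If $y_t\in(-\infty,-2]\cup[2,5]$, then $\partial_tH\le-1$. Otherwise $\Gamma'(y_t)=0$ and
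$$\partial_tH=MU'(y_t)-\pi_t\gamma(\sigma_tz)\ell'(y_t).$$
This proves item 2.

For item 3, we may assume that every $y_s$ lies in $(-2,2)\cup(5,\infty)$. Let $t$ be the first index with $y_t<2$. Then $\pi_t=1$ and all other weights vanish. Thus $\partial_tH\le-\gamma(\sigma_tz)$ and $\sigma_t\partial_zH\le-1$, which gives one of the two alternatives.

On the region in item 4, we have $\Gamma(y_s)=U(y_s)=0$ for $s>t$, $\pi_s=0$ for $s>t+1$, and $\gamma(\sigma_{t+1}z)=0$. ∎

### D.2 Optimality of the stationarity guarantee

**Theorem 4 (The inverse density is necessary).** *Let $L,\Delta,\varepsilon>0$ and $K=\Delta Ld/\varepsilon^2$. Assume $K\ge C$, $d\ge K^3$, and $1\le k\le d$. Suppose that, for every $L$-smooth $F$ with $F(0)-F_\star\le\Delta$, a $k$-sparse optimizer outputs a point with $\|\nabla F\|_1\le\varepsilon$ with probability at least $1/2$. Then it needs $\Omega(qK)$ steps. DynSignSparseSGD, returning its iterate of smallest $\ell_1$ gradient norm, succeeds in $\lceil2qK\rceil$ steps.*

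*Proof.* The upper bound is (1) with $\lambda=\sqrt{2\Delta/(LkT)}$.

**Construction.** Let $N=\lfloor cK\rfloor$ for a small constant $c$, and set $n=\lfloor d/2\rfloor$, $B=24N$, and $A=2MN$. Fix a smooth odd function $\phi$ with $\phi(x)=x$ on $[-1,1]$, $0\le\phi'\le1$, $|\phi|\le2$, and bounded $\phi''$. Put $R(x)=|x-\phi(x)|$. This function is smooth, with $R'(x)=\operatorname{sgn}(x)(1-\phi'(x))$.

Draw independent uniform vectors $s_1,\dots,s_N\in\{\pm1\}^n$. For $u,w\in\mathbb R^n$, define
$$z=\frac1n\sum_i\phi(u_i),\qquad y_t=\frac Bn\sum_is_{t,i}\,\phi(w_i/B),$$
$$F(u,w)=H(y,z)+\frac1n\sum_i\big[R(u_i)+AB\,R(w_i/B)\big].$$
If $d$ is odd, the last coordinate is unused.

By Hoeffding's inequality, with probability at least $0.9$ we have $|\langle s_t,s_{t'}\rangle|\le n/(2N)$ for all $t\ne t'$. We work on this event in the deterministic estimates below. The Jacobian of $(y,z)$ then has squared norm at most $3/(2n)$. The remaining Hessian terms are diagonal and of size $O(1/n)$, because $A/B$ is constant and
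$$p_i:=\sum_ts_{t,i}\,\partial_tH$$
satisfies $|p_i|\le A$. Hence $F$ is $(C_1/d)$-smooth with $F(0)-F_\star\le C_1N$, for an absolute constant $C_1$.

**The gradient is large whenever $y_N<2$.** We have
$$n\,\partial_{u_i}F=\phi'(u_i)\,\partial_zH+R'(u_i),\qquad n\,\partial_{w_i}F=\phi'(w_i/B)\,p_i+A\,R'(w_i/B).$$
Consider the two alternatives of Lemma 5(3).

Suppose $\sigma\partial_zH\le-1$ and $\sigma z<1/2$. Since $|\phi|\le2$, more than $n/6$ coordinates have $\sigma u_i\le1$. Each of them satisfies $\sigma n\,\partial_{u_i}F\le-1$. Thus $\|\nabla F\|_1\ge1/6$.

Suppose instead that $h=\|\nabla_yH\|_\infty\ge1$. Let $I=\{i:|w_i|>B,\ w_ip_i<0\}$, and set
$$\beta_0=\frac1n\sum_{i\notin I}|p_i|,\qquad\beta_1=\frac1n\sum_{i\in I}|p_i| .$$
For $i\notin I$ we have $n|\partial_{w_i}F|\ge|p_i|$, so $\|\nabla F\|_1\ge\beta_0$. Testing $p$ against an $s_t$ with $|\partial_tH|=h$ gives $\beta_0+\beta_1\ge h/2$. By Lemma 5(2),
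$$-6Nh\le\sum_ty_t\,\partial_tH=\frac Bn\sum_i\phi(w_i/B)\,p_i\le B(2\beta_0-\beta_1).$$
Hence $\beta_1\le2\beta_0+h/4$, and $\beta_0\ge h/12$. In both cases $\|\nabla F\|_1\ge1/12$.

**The chain advances slowly.** Suppose $T<(N-2)n/(8k)$, and treat the output as a last query. A simulator starts at stage $t=0$ and knows only $s_1,\dots,s_t$. If a query has $t<N$ and $\sigma_{t+1}z\ge1/4$, it increases $t$ by one. It then answers with $y_j$ replaced by zero for all $j>t$.

Because the signs $\sigma_t$ alternate, $\sigma_{t+1}z<1/4$ holds whenever a query is answered at a stage $t<N$. By Lemma 5(4), the answer is exact if $|y_j|<1$ for all $j>t$. Each such inequality fails with probability at most $2e^{-n/(8B^2)}$, by Hoeffding's inequality. There are $O(dN^2)$ of them and $N\le d^{1/3}$, so all hold with probability at least $0.9$.

Between consecutive stage increases, $z$ moves by at least $1/2$. One coordinate changes $z$ by at most $4/n$, so this takes at least $n/(8k)$ steps. There are at most $N-2$ increases among the iterates and one more at the output. Thus, with probability at least $0.8$, the function has the stated smoothness and gap, and the output has $y_N<1$ and $\|\nabla F\|_1\ge1/12$.

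**Rescaling.** Replace $F$ by $24\varepsilon\beta\,F(\cdot/\beta)$, where $\beta=24\varepsilon C_1/(Ld)$. The new function is $L$-smooth. Its initial gap is at most $576C_1^2\Delta N/K$, which is at most $\Delta$ for small $c$. Its gradient at the output has $\ell_1$ norm at least $2\varepsilon$. Averaging over the sign vectors gives a fixed function on which the optimizer fails with probability greater than $1/2$. ∎
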